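# Uniform Error Bounds for Gaussian Process Regression through Data-Dependent Test Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety certificate for a controller built on a Gaussian process model requires a band that contains the unknown function on the whole domain. Lederer, Umlauft and Hirche (2021) derived such a band from the prior and showed that the regression error vanishes almost surely for well distributed data. The known proofs test the band on a fixed grid. They must therefore control how the posterior mean and standard deviation vary between grid points, and how this variation grows with the data. This article avoids both tasks by selecting the test points after the data are observed. The resulting bound has the original confidence factor. Its offset is at most the original one, and also at most twice the grid constant times a Lipschitz constant of the unknown function. The almost sure rate then follows from the Borel–Cantelli lemma, with no differentiability assumption on the kernel.

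## 1 Introduction

When a learned model is placed in a feedback loop, the states that the system will visit are not known in advance. Guarantees for the closed loop therefore need model error bounds that hold at all states simultaneously. Gaussian processes (GPs) suit this purpose because their posterior standard deviation quantifies the error at each single point.

Lederer et al. (2021) turn this pointwise information into a uniform bound for functions drawn from the prior. Their main result consists of the bound itself (Theorem 9 there) and its almost sure convergence to zero (Theorem 11 and Corollary 12). The bound contains an offset involving Lipschitz constants of the posterior mean and variance. Most of their proof is spent on estimating these constants and on keeping the offset small as data accumulate.

### 1.1 Contribution

We prove all three statements by a shorter argument, whose idea is the following. Once the data are given, the upper edge $u$ of the confidence band is a known function. In a cell of diameter $2\tau$, we may thus test it at the point $z$ where it is *lowest*. If the test succeeds and $f$ has Lipschitz constant $L_f$, every $x$ in the cell satisfies

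$$f(x)\le f(z)+2L_f\tau\le u(z)+2L_f\tau\le u(x)+2L_f\tau .$$

The last step uses only minimality, so no modulus of continuity of the posterior is needed. Adding a distance penalty to the choice of $z$ makes the same test deliver the original offset as well.

The offset $2L_f\tau$ does not depend on the data. This removes from the convergence proof

- the growth estimates for the Lipschitz constants of the posterior mean and variance,
- the $\chi^2$ tail bound for the noise vector,
- Dudley's entropy integral and the Borell–TIS inequality,
- the derivative processes, and with them the assumption of four kernel derivatives.

The scalar Gaussian tail bound and the union bound remain. The original theorem also asserts two explicit Lipschitz estimates, which every complete proof must verify. We do so by a condensed form of the original Cauchy–Schwarz computation, but nothing else in this article depends on them.

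### 1.2 Structure of this article

Section 2 fixes the setting and reviews earlier proofs. Section 3 gives two variance bounds that serve the asymptotic analysis. Section 4 states the error bound and its convergence, and Section 5 concludes. The proofs are in Appendices A and B. Appendix C, which they do not use, discusses two ambiguities in the original asymptotic hypothesis.

### 1.3 Notation

The set $\mathbb X\subset\mathbb R^d$ is compact and nonempty. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\xi\|_{\mathcal L^2}=(E[\xi^2])^{1/2}$ for a random variable $\xi$. The smallest Lipschitz constant of $h:\mathbb X\to\mathbb R$ is $L_h\in[0,\infty]$.

A kernel $k$ has Lipschitz constant $L_k$ if $|k(x,z)-k(x',z)|\le L_k\|x-x'\|$ for all $x,x',z\in\mathbb X$. We put $\bar k=\max_{x,x'}k(x,x')$. By positive semidefiniteness, $\bar k=\max_x k(x,x)$ and $|k|\le\bar k$.

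The covering number $M(\tau,\mathbb X)$ is the least size of a set $\mathbb X_\tau\subseteq\mathbb X$ that has a point within distance $\tau$ of each $x\in\mathbb X$.

## 2 Related Work and Background

### 2.1 Gaussian Process Regression

Let $f$ be a centered GP with continuous kernel $k$. The data $\mathbb D_N$ consist of inputs $x^{(1)},\dots,x^{(N)}\in\mathbb X$ and a vector $y_N$ of observations with Gaussian noise of variance $\sigma_n^2>0$. Define

$$k_N(x)=\big(k(x,x^{(i)})\big)_i,\qquad A_N=\big(k(x^{(i)},x^{(j)})\big)_{ij}+\sigma_n^2I_N .$$

Given $\mathbb D_N$, the value $f(x)$ is Gaussian with mean and variance

$$\nu_N(x)=k_N(x)^TA_N^{-1}y_N,\qquad \sigma_N^2(x)=k(x,x)-k_N(x)^TA_N^{-1}k_N(x) \tag{1}$$

(Rasmussen and Williams, 2006). Integrating $e^{-(b+t)^2/2}\le e^{-b^2/2}e^{-t^2/2}$ over $t\ge0$ shows that, for all $z\in\mathbb X$ and $b\ge0$,

$$P\big(f(z)>\nu_N(z)+b\,\sigma_N(z)\ \big|\ \mathbb D_N\big)\le\tfrac12e^{-b^2/2}. \tag{2}$$

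### 2.2 Posterior Variance Bounds

The posterior variance is the least mean squared error of a linear predictor, a basic fact of kriging (Stein, 1999). Bounds that count the samples near a test point appear in Shekhar and Javidi (2018). Lederer et al. (2021) obtain one for Lipschitz kernels from Gershgorin's theorem and the monotonicity of the variance in the data. We use the kriging description instead, and claim no novelty for the bounds in Section 3.

### 2.3 Uniform Error Bounds

The combination of (2) with a union bound over a grid is due to Srinivas et al. (2012). They also apply (2) at a data-dependent point, namely the next query of their algorithm. Lederer et al. (2019, 2021) pass from the grid to the whole domain through moduli of continuity of $f$, $\nu_N$ and $\sigma_N$. The 2019 version assumes bounds on $|f|$ and $L_f$ in its convergence theorem, but still needs the growth estimates and the $\chi^2$ bound.

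The shortest earlier derivation known to us is that of Lederer et al. (2023, Theorem 1 and Lemmas 1–2). It uses the same three moduli and takes the one for $\sigma_N$ from Curi et al. (2020). Takeno et al. (2025) bound the Lipschitz constants of $\nu_N$ and $f-\nu_N$ independently of $N$, using Slepian's inequality, non-adaptive inputs and a tail assumption on the derivatives of $f$. On this basis, Qing et al. (2026) state a band with a data-independent offset for smooth stationary kernels. Wang (2026, Appendix E.3) absorbs the interpolation errors of the path and the posterior into the standard deviation. We treat our single offset in the same way.

Envelopes of Lipschitz cones go back to McShane (1934) and underlie the optimization method of Piyavskii (1972) and Shubert (1972). Sui et al. (2015) and Ozaki and Liu (2026) use such cones to propagate confidence bounds that are already valid. Here the envelope determines *where the confidence bound has to be tested*. We are not aware of an earlier use of this step for uniform GP error bounds.

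## 3 Bounding the Posterior Variance

Completing the square in (1) gives

$$\sigma_N^2(x)=\min_{w\in\mathbb R^N}q_x(w),\qquad q_x(w)=k(x,x)-2w^Tk_N(x)+w^TA_Nw, \tag{3}$$

with minimizer $w=A_N^{-1}k_N(x)$. This identity supplies everything we need about the variance. Let $\mathbb B_\rho(x)=\{i\le N:\|x^{(i)}-x\|\le\rho\}$.

**Lemma 1.** *For every $x\in\mathbb X$,*

$$\sigma_N(x)\ge\frac{\sqrt{k(x,x)}}{1+\sqrt{N\bar k}/\sigma_n}. \tag{4}$$

*If $k$ has Lipschitz constant $L_k$ and $\mathbb B_\rho(x)$ is nonempty, then*

$$\sigma_N^2(x)\le2L_k\rho+\frac{\sigma_n^2}{|\mathbb B_\rho(x)|}. \tag{5}$$

The first inequality says that noise prevents a decay faster than $N^{-1/2}$. The second compares the posterior mean with the average of the nearby observations.

## 4 Probabilistic Uniform Error Bound

### 4.1 Sample Functions and Observations

We work in the Bayesian setting of the original article.

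**Assumption 4.1.** *The function $f$ is a centered GP on $\mathbb X$ with continuous kernel $k$ and continuous paths.*

**Assumption 4.2.** *The observations are $y^{(i)}=f(x^{(i)})+\epsilon_i$, where the $\epsilon_i\sim\mathcal N(0,\sigma_n^2)$ are independent of each other and of $f$.*

The inputs may be fixed, independently randomized, or chosen from earlier observations, since (1) is the posterior in each case. The Lipschitz constant $L_f$ of the path is a random variable, and we assume nothing about its distribution.

### 4.2 Uniform Error Bound based on Data-Dependent Test Points

**Theorem 2.** *Let Assumptions 4.1 and 4.2 hold. For $\delta\in(0,1)$ and $\tau>0$, define*

$$\beta(\tau)=2\log\frac{M(\tau,\mathbb X)}{\delta},\qquad \gamma(\tau)=(L_{\nu_N}+L_f)\tau+\sqrt{\beta(\tau)L_{\sigma_N^2}\tau}.$$

*For each constant $L\ge0$, the implication*

$$L_f\le L\ \Longrightarrow\ |f(x)-\nu_N(x)|\le\sqrt{\beta(\tau)}\,\sigma_N(x)+\min\{2L\tau,\gamma(\tau)\}\quad\forall x\in\mathbb X \tag{6}$$

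*holds with probability at least $1-\delta$. In particular,*

$$P\Big(|f(x)-\nu_N(x)|\le\sqrt{\beta(\tau)}\,\sigma_N(x)+\gamma(\tau)\ \ \forall x\in\mathbb X\Big)\ge1-\delta. \tag{7}$$

*If $k$ has Lipschitz constant $L_k$, then moreover*

$$L_{\nu_N}\le L_k\sqrt N\,\|A_N^{-1}y_N\|,\qquad L_{\sigma_N^2}\le2L_k\big(1+N\|A_N^{-1}\|\,\bar k\big). \tag{8}$$

Statements (7) and (8) form Theorem 9 of Lederer et al. (2021). Since $\gamma(\tau)$ is defined with the smallest Lipschitz constants, any upper bounds may be substituted for them.

Statement (6) is stronger and easier to apply. If $P(L_f>L)\le\delta_L$, the offset $2L\tau$ is valid with probability at least $1-\delta-\delta_L$, and (8) never has to be evaluated. The test points occur only in the proof and need not be computed.

**Remark 3.** The printed estimate for $L_{\sigma_N^2}$ in the original theorem has an extra factor $\tau$. This is a misprint, since letting $\tau\to0$ would force $\sigma_N^2$ to be constant. The original proof and the 2019 version both give (8). As in that proof, which evaluates $f$ on the grid, we take the grid inside $\mathbb X$.

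### 4.3 Asymptotic Behavior

Because the offset $2L\tau$ does not grow with $N$, the choice $\tau=1/N$ suffices for the limit of infinitely many data. Write $s_N=\max_{x\in\mathbb X}\sigma_N(x)$.

**Theorem 4.** *Let Assumptions 4.1 and 4.2 hold for an infinite sequence of observations, and let $f$ be almost surely Lipschitz continuous. Then*

$$\sup_{x\in\mathbb X}|f(x)-\nu_N(x)|\in\mathcal O\big(s_N\sqrt{\log N}\big)\quad\text{a.s.}$$

*In particular, if $s_N\in\mathcal O(1/\alpha(N))$ for a positive function $\alpha$, the error is almost surely in $\mathcal O(\sqrt{\log N}/\alpha(N))$. It tends to zero if $\alpha(N)/\sqrt{\log N}\to\infty$.*

This is Theorem 11 of Lederer et al. (2021) without its smoothness assumption. We read the original hypothesis as uniform in $x$, since the claimed rate is false otherwise (Appendix C). Combining Theorem 4 with (5) gives their Corollary 12.

**Corollary 5.** *In the setting of Theorem 4, let $k$ be Lipschitz continuous. Suppose that $\rho(N)$ and $\sup_x 1/|\mathbb B_{\rho(N)}(x)|$ both lie in $\mathcal O(1/\alpha(N))$. Then*

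$$\sup_{x\in\mathbb X}|f(x)-\nu_N(x)|\in\mathcal O\Big(\sqrt{\log N/\alpha(N)}\Big)\quad\text{a.s.}$$

*The error tends to zero if $\alpha(N)/\log N\to\infty$.*

## 5 Conclusion

The regularity of the posterior enters earlier proofs because their test points are fixed before the data are seen. Choosing the points afterwards costs no probability and leaves only the regularity of the unknown function. This recovers the bound of Lederer, Umlauft and Hirche with its constants, caps its offset independently of the data, and reduces the almost sure rate to the Borel–Cantelli lemma and an elementary variance bound.

## Appendix A. Proofs for the Variance Bounds

**Proof of Lemma 1.** Hold the inputs fixed and let $g$ be a centered GP with kernel $k$. Then

$$q_x(w)=\Big\|g(x)-\sum_iw_ig(x^{(i)})\Big\|_{\mathcal L^2}^2+\sigma_n^2\|w\|^2. \tag{9}$$

At the minimizer, each of the two terms is at most $\sigma_N^2(x)$. The triangle inequality gives

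$$\sqrt{k(x,x)}\le\sigma_N(x)+\sqrt{\bar k}\sum_i|w_i|\le\sigma_N(x)+\sqrt{N\bar k}\,\frac{\sigma_N(x)}{\sigma_n},$$

which is (4).

For (5), take $w_i=1/|\mathbb B_\rho(x)|$ for $i\in\mathbb B_\rho(x)$ and $w_i=0$ otherwise. Each such $i$ satisfies $\|g(x)-g(x^{(i)})\|_{\mathcal L^2}^2\le2L_k\rho$. By convexity, the first term of (9) obeys the same bound. The second term equals $\sigma_n^2/|\mathbb B_\rho(x)|$. ∎

## Appendix B. Proofs for the Uniform Error Bound

### B.1 Error Bound

**Proof of Theorem 2.** Condition on $\mathbb D_N$, so that $u=\nu_N+\sqrt{\beta(\tau)}\,\sigma_N$ is a fixed continuous function. For each of the $M=M(\tau,\mathbb X)$ points $c\in\mathbb X_\tau$, choose

$$z_c\in\operatorname*{arg\,min}_{z\in\mathbb X}\ \big(u(z)+L\|z-c\|\big).$$

By (2), each event $f(z_c)>u(z_c)$ has probability at most $\delta/(2M)$. Hence, with probability at least $1-\delta/2$, none of them occurs.

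Suppose that none occurs and that $L_f\le L$. Given $x\in\mathbb X$, take $c\in\mathbb X_\tau$ with $\|x-c\|\le\tau$. Passing from $x$ to $c$ and then to $z_c$, and using the minimality of $z_c$, we get

$$f(x)\le f(z_c)+L\|z_c-c\|+L_f\tau\le u(z)+L\|z-c\|+L_f\tau\qquad\text{for every }z\in\mathbb X.$$

The choice $z=x$ gives $f(x)\le u(x)+2L\tau$. The choice $z=c$ gives $f(x)\le u(c)+L_f\tau\le u(x)+\gamma(\tau)$, by the definition of $\gamma(\tau)$ and $\sqrt{a+b}\le\sqrt a+\sqrt b$. Applying the same argument to $-f$ and $-\nu_N$, and averaging over the data, proves (6). The event in (6) does not mention the $z_c$, so they need not be chosen measurably.

By (6), the probability that $L_f\le L$ and the inequality in (7) fails is at most $\delta$. Letting $L\to\infty$ proves (7), because that inequality is trivial when $L_f=\infty$.

It remains to verify (8). By the Cauchy–Schwarz inequality, $x\mapsto w^Tk_N(x)$ has Lipschitz constant at most $L_k\sqrt N\|w\|$. Taking $w=A_N^{-1}y_N$ gives the first estimate. Taking $w=A_N^{-1}k_N(x')$ in (3) gives

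$$\sigma_N^2(x)-\sigma_N^2(x')\le q_x(w)-q_{x'}(w)\le2L_k\big(1+\sqrt N\|w\|\big)\|x-x'\|.$$

Since $\|w\|\le\sqrt N\|A_N^{-1}\|\bar k$ and the two points can be exchanged, the second estimate follows. ∎

### B.2 Asymptotic Convergence

**Proof of Theorem 4.** If $\bar k=0$, then $f=\nu_N=0$ almost surely, so assume $\bar k>0$. For $N\ge2$, apply (6) with $\tau=1/N$ and $\delta=N^{-2}$. Tile $\mathbb R^d$ by cubes of diameter $1/N$ and pick a point of $\mathbb X$ in each cube that meets it. This shows $M(1/N,\mathbb X)\in\mathcal O(N^d)$, so the corresponding factor $\beta_N$ lies in $\mathcal O(\log N)$.

By the Borel–Cantelli lemma, almost surely, for every integer $L\ge0$ the implication (6) fails for only finitely many $N$. Taking $L=\lceil L_f\rceil$, we obtain for all large $N$

$$\sup_{x\in\mathbb X}|f(x)-\nu_N(x)|\le\sqrt{\beta_N}\,s_N+\frac{2\lceil L_f\rceil}{N}.$$

Inequality (4), applied at a point with $k(x,x)=\bar k$, gives $1/N\in\mathcal O(s_N)$. ∎

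**Proof of Corollary 5.** By (5), $s_N^2\in\mathcal O(1/\alpha(N))$. Now apply Theorem 4. ∎

## Appendix C. The Hypothesis of the Original Convergence Theorem

### C.1 Uniformity in $x$

The rates in the original Theorem 11 and Corollary 12 fail if the hypotheses hold only separately for each $x$. Let $\mathbb X=[0,1]$, and let $\phi$ be smooth and supported in $(1,2)$, with $\phi(3/2)=1$. For independent standard normal $\xi_j$, set

$$f(x)=\xi_0+\sum_{j\ge1}2^{-j^2}\xi_j\,\phi(2^jx).$$

The kernel and almost all paths are smooth. Let the inputs alternate between $0$ and the terms of the van der Corput sequence, whose discrepancy is $\mathcal O(\log N/N)$. Then move to $0$ every input that falls in $(2^{-j},2^{1-j})$ up to time $T_j=2^{8j^2}$.

Near a fixed $x>0$, only finitely many inputs are moved. So for $\rho(N)$ proportional to $N^{-1/2}$, every fixed $x\in[0,1]$ satisfies $1/|\mathbb B_{\rho(N)}(x)|\in\mathcal O(N^{-1/2})$. By (5), also $\sigma_N(x)\in\mathcal O(N^{-1/4})$.

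At $N=T_j$, however, the point $p_j=3\cdot2^{-j-1}$ has $k_N(p_j)=k_N(0)$, and hence $\nu_N(p_j)=\nu_N(0)$. Since $f(p_j)-f(0)=\xi_jN^{-1/8}$, the uniform error is at least $|\xi_j|N^{-1/8}/2$. Almost surely $|\xi_j|\ge1$ infinitely often, so the rate $N^{-1/4}\sqrt{\log N}$ does not hold.

### C.2 The Constant $\epsilon$

The original Theorem 11 introduces a constant $\epsilon>0$ that is missing from its displayed hypothesis. Its proof uses $1/\alpha(N)\in\mathcal O((\log N)^{-1/2-\epsilon})$, which Theorem 4 covers.

If the display is taken literally, Theorem 4 still gives the rate. Convergence to zero then follows from $s_N\to0$ alone, by a standard martingale argument (compare Bect et al., 2019). If $L_{\nu_N}>t$, some increment $f(x)-f(x')$ has posterior median above $t\|x-x'\|$, so $P(L_f>t\mid\mathbb D_N)\ge1/2$. Doob's maximal inequality gives

$$P\big(\sup_NL_{\nu_N}>t\big)\le2P(L_f>t),$$

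so the $\nu_N$ are almost surely equicontinuous. For each $x$, the martingale $\nu_N(x)=E[f(x)\mid\mathbb D_N]$ converges almost surely. Its limit is $f(x)$, because $E[(f(x)-\nu_N(x))^2]=E[\sigma_N^2(x)]\to0$. Convergence on a countable dense set and equicontinuity imply uniform convergence.
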